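# Local Attraction of Stabilized Newton-Type Methods to Manifolds of Critical Solutions of Constrained Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The attraction theorem of Fischer, Izmailov and Solodov for constrained equations requires 2-regularity in a null direction of the Jacobian. This property fails in every null direction if the solution lies on a positive-dimensional manifold of solutions along which the Jacobian has constant rank. We prove an attraction theorem that covers such manifolds, for any number of equations. We assume a Lipschitzian second derivative, 2-regularity only transversally to the manifold, and a condition weaker than interior feasibility of the direction. The LP-Newton method and the Levenberg–Marquardt method with regularization exponent 2 then converge from a wedge of feasible starting points to critical solutions on the manifold, asymptotically halving the distance to it at each step. At a solution interior to the constraint set, the Levenberg–Marquardt method does so from a set of density one, for every exponent in $(1,2]$. The underlying result on perturbed Newton steps contains the earlier theorem. It involves a bound on the step length, which is automatic under 2-regularity but cannot be dropped in general. We give applications to critical Lagrange multipliers and to monotone linear complementarity problems without strictly complementary solutions.

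**Keywords** Constrained equation · Nonisolated critical solution · 2-Regularity · Levenberg–Marquardt method · LP-Newton method · Critical multiplier · Complementarity problem

**Mathematics Subject Classification** 47J05 · 90C33 · 65K15

## 1 Introduction

Newton-type methods often converge to solutions at which the Lipschitzian error bound fails, even when such solutions form a thin subset of the solution set. For constrained equations, Fischer, Izmailov and Solodov [1, Theorem 3.1] explained this effect by 2-regularity. If that property holds in an interior feasible null direction of the Jacobian, perturbed Newton sequences started in a cone around the direction converge to the given solution with ratio $1/2$.

This explanation is unavailable when the special solutions are themselves nonisolated, in the sense that they form a manifold along which the Jacobian has constant rank. Two standard situations are of this kind. Critical Lagrange multipliers typically form a hypersurface in the multiplier set, and this hypersurface has positive dimension once the constraint Jacobian has corank two or more. Likewise, the solutions of a complementarity problem may violate strict complementarity along an entire face.

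We replace 2-regularity by its transversal version, which allows degeneracy along the manifold. Theorem 3.1 shows that perturbed Newton sequences started in a suitable wedge are attracted to the manifold, provided their steps are of the order of the distance to it. For a one-point manifold this gives back [1, Theorem 3.1].

For a manifold of positive dimension the step bound is a real restriction: the pure Newton method may diverge from almost every starting point. Our main observation is that the stabilization built into the LP-Newton method, and into the Levenberg–Marquardt method with exponent at most 2, enforces this bound. No invertibility of the Jacobian is needed.

Section 2 presents the methods, earlier results and our assumptions. Section 3 contains the attraction theorems and shows that neither transversal 2-regularity nor the step bound can be omitted. Section 4 verifies the assumptions for optimality systems and complementarity problems. Section 5 lists open questions.

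## 2 Preliminaries

Let $\Phi:\mathbb R^p\to\mathbb R^m$, and let $P\subset\mathbb R^p$ be closed and convex. We study the problem
$$\Phi(u)=0,\qquad u\in P, \tag{1}$$
with solution set $\mathcal S$. Neither $m=p$ nor $\operatorname{int}P\ne\emptyset$ is required. In the spirit of [2], we call $\bar u\in\mathcal S$ *critical* if it violates the error bound
$$\operatorname{dist}(u,\mathcal S)=O(\|\Phi(u)\|)\quad\text{as } u\in P \text{ tends to }\bar u. \tag{2}$$

### 2.1 Newton-Type Methods

Let $u\in P\setminus\mathcal S$ be the current iterate. The *constrained Levenberg–Marquardt method* [3] with exponent $\tau>0$ moves to $u+v$, where $v$ solves
$$\min\ \|\Phi(u)+\Phi'(u)v\|^2+\|\Phi(u)\|^\tau\|v\|^2\quad\text{s.t. } u+v\in P. \tag{3}$$
The *LP-Newton method* [4] takes $v$ from any solution $(v,\gamma)$ of
$$\min\ \gamma\quad\text{s.t. }\ \|\Phi(u)+\Phi'(u)v\|\le\gamma\|\Phi(u)\|^2,\quad \|v\|\le\gamma\|\Phi(u)\|,\quad u+v\in P. \tag{4}$$
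Both subproblems are solvable. Any fixed norms may be used in (4); all other norms are Euclidean. The *projected* variants omit the constraint $u+v\in P$ and then project $u+v$ onto $P$.

Under (2) and standard smoothness assumptions, the methods (3) with $\tau\in[1,2]$ and (4) converge locally quadratically [3–5]. Those proofs bound the step by the distance to the solution set, using a comparison point in the subproblem. The idea goes back to [6, 7]. We use it with a different set and a different comparison point.

Near critical solutions, the basic results are those of Griewank [8] for the Newton method and of Izmailov, Kurennoy and Solodov [9] for its perturbations. They were carried over to constrained equations in [1], to piecewise smooth mappings in [10], to mappings with semismooth derivatives in [11, 12], and to a wider perturbation framework in [13]. These works rest on 2-regularity or, in [8], also on a higher-order analogue. We weaken the regularity assumption, and do not pursue reduced smoothness.

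The closest result known to us that allows a continuum of critical solutions is due to Izmailov and Uskov [14]. It concerns the Newton method for the Lagrange system of a fully quadratic problem. Zeng [15] treats nonisolated solutions by a rank-truncated Newton iteration, combined with deflation in the more degenerate cases. Here both the methods and the equation are left unchanged.

### 2.2 The Assumption of Transversal 2-Regularity

We work near a solution $\bar u$ in the following setting.

**(A1)** The set $\mathcal C\subset\mathcal S$ is a $C^2$-submanifold of $\mathbb R^p$ containing $\bar u$, possibly $\mathcal C=\{\bar u\}$. The mapping $\Phi$ is twice differentiable near $\bar u$, the rank of $\Phi'$ is constant on $\mathcal C$, and $\Phi''(u)-\Phi''(w)=O(\|u-w\|)$ as $u\in P$ and $w\in\mathcal C$ tend to $\bar u$.

For $w\in\mathcal C$, put $A_w:=\Phi'(w)$ and $N_w:=\ker A_w$, and let $T_w\subset N_w$ be the tangent space of $\mathcal C$ at $w$. Let $Q_w$ and $\Pi_w$ be the orthogonal projectors onto $N_w$ and $(\operatorname{im}A_w)^\perp$, respectively. We omit the subscript when $w=\bar u$. Since the rank is constant, these projectors are continuous in $w$, and
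$$\|h-Q_wh\|=O(\|A_wh\|) \tag{5}$$
uniformly for $h\in\mathbb R^p$ and $w\in\mathcal C$ near $\bar u$.

For $m=p$, 2-regularity at $\bar u$ in a direction $a$ means that the subspace
$$D(a):=\{h\in N:\ \Pi\Phi''(\bar u)[a,h]=0\}$$
is trivial. The following lemma rules this out for all $a\in N$ when $\dim\mathcal C>0$.

**Lemma 2.1** *Under (A1), $\Pi_w\Phi''(w)[a,h]=0$ for all $w\in\mathcal C$ near $\bar u$, $a\in N_w$ and $h\in T_w$. In particular, $T\subset D(a)$ for every $a\in N$.*

*Proof* Take a curve $w(s)$ in $\mathcal C$ with $w(0)=w$ and $w'(0)=h$. Then $\Pi_w(A_{w(s)}-A_w)Q_{w(s)}a=0$. Divide by $s$ and let $s\to0$. □

We require that there be no further degeneracy. This is analogous to passing from the Morse condition to the Morse–Bott condition.

**(A2)** The unit vector $\bar v\in N\setminus T$ satisfies $D(\bar v)=T$.

We then call $\Phi$ *2-regular transversally to $\mathcal C$* at $\bar u$ in the direction $\bar v$. For the specific methods we also need feasibility of nearby null directions.

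**(A3)** There is $\rho>0$ such that $w+te\in P$ whenever $w\in\mathcal C$, $\|w-\bar u\|\le\rho$, $e\in N_w$, $\|e-\bar v\|\le\rho$ and $t\in[0,\rho]$.

Let $R_P(\bar u)$ be the cone of feasible directions of $P$ at $\bar u$. If $\bar v\in\operatorname{int}R_P(\bar u)$, as assumed in [1], then $\bar u+s\bar v\in\operatorname{int}P$ for some $s>0$. By convexity, (A3) then holds even without the restriction $e\in N_w$.

We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

## 3 Attraction of Newtonian Sequences to Manifolds of Solutions

Fix a subspace $Z$ that contains $\bar v$ and is complementary to $T$. By the inverse function theorem, every $u$ near $\bar u$ has a locally unique decomposition
$$u=\pi(u)+d(u),\qquad \pi(u)\in\mathcal C,\quad d(u)\in Z,$$
where $\pi$ and $d$ are $C^2$. Since $\pi$ is constant along $Z$ and is the identity on $\mathcal C$,
$$\pi(w+h+z)=w+h+O(\|h\|^2) \tag{6}$$
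for $w\in\mathcal C$ near $\bar u$ and small $h\in T_w$, $z\in Z$. Also, $\mathbb R^p=T_w\oplus Z$, with uniformly bounded projectors.

To a point $u\notin\mathcal C$ near $\bar u$ we attach the quantities
$$w:=\pi(u),\qquad d:=d(u),\qquad t:=\|d\|,\qquad e:=d/t,\qquad \eta:=\|A_we\|.$$
For an iterate $u^k$ they are written $w^k,d^k,t_k,e^k,\eta_k$. Define the wedge
$$K_{\varepsilon,\delta}:=\{u:\ \|w-\bar u\|\le\varepsilon,\ \ 0<t\le\varepsilon,\ \ \|e-\bar v\|\le\delta\}.$$
On this set, $\eta=O(\varepsilon+\delta)$.

Because $d'(\bar u)\bar v=\bar v$, the wedge contains $\bar u+ry$ for all small $r>0$ and all $y$ near $\bar v$. Under (A3) with $\operatorname{int}P\neq\emptyset$, some of these directions $y$ are interior feasible. In that case $P\cap K_{\varepsilon,\delta}$ has positive lower Lebesgue density at $\bar u$.

Given $\Gamma>0$ and $\alpha\in(0,1]$, we consider steps $v$ at $u$ that satisfy, together with their residual $\omega:=\Phi(u)+\Phi'(u)v$,
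$$\|v\|\le\Gamma t,\qquad \|\omega\|\le\Gamma t^2,\qquad \|\Pi_w\omega\|\le\Gamma t^2(\eta+t^\alpha). \tag{7}$$

**Lemma 3.1** *Assume (A1) and (A2), and fix $\Gamma$ and $\alpha$. For sufficiently small $\bar\varepsilon,\bar\delta>0$, the following estimates hold uniformly for $u\in P\cap K_{\bar\varepsilon,\bar\delta}$. First,*
$$\|\Phi(u)\|\asymp t(\eta+t), \tag{8}$$
*with constants independent of $\Gamma$ and $\alpha$. Second, for every $v$ satisfying (7), the vectors $w^+:=\pi(u+v)$ and $d^+:=d(u+v)$ satisfy*
$$w^+-w=O(t),\qquad d^+=\tfrac12d+O\big(t(\eta+t^\alpha)\big),\qquad A_{w^+}d^+=O(t^2). \tag{9}$$

*Proof* By (A2), the operator $g\mapsto Ag+\Pi\Phi''(\bar u)[\bar v,g]$ has null space $T$, so it is injective on $Z$. By continuity, there is $c>0$ such that, for $(w,e)$ near $(\bar u,\bar v)$,
$$\|A_wg\|+\|\Pi_w\Phi''(w)[e,g]\|\ge c\|g\|\qquad\text{for all } g\in Z. \tag{10}$$
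The segment from $w$ to $u$ lies in $P$, so (A1) gives
$$\Phi(u)=A_wd+\tfrac12\Phi''(w)[d,d]+O(t^3),\qquad \Phi'(u)=A_w+\Phi''(w)[d]+O(t^2). \tag{11}$$

The upper bound in (8) follows from (11). Taking $g=e$ in (10) gives $\|\Pi_w\Phi''(w)[e,e]\|\ge c-\eta$, and hence $\|\Phi(u)\|\ge\|\Pi_w\Phi(u)\|\ge ct^2/4$ for small $\bar\varepsilon,\bar\delta$. Together with $t\eta\le\|\Phi(u)\|+O(t^2)$, this proves the lower bound.

For any $v=O(t)$, (11) yields
$$\omega=A_w(d+v)+\Phi''(w)[d,\tfrac12d+v]+O(t^3). \tag{12}$$
Let $v$ satisfy (7), and write $v=-\frac12d+h+g$ with $h\in T_w$ and $g\in Z$. Then $h=O(t)$, $g=O(t)$ and $A_wh=0$, so
$$\omega=A_w(\tfrac12d+g)+t\,\Phi''(w)[e,h+g]+O(t^3). \tag{13}$$
The second inequality in (7) now gives
$$A_w(\tfrac12d+g)=O(t^2), \tag{14}$$
and therefore $A_wg=O(t(\eta+t))$.

Next, apply $\Pi_w$ to (13) and use the third inequality in (7). This gives
$$\Pi_w\Phi''(w)[e,h+g]=O\big(t(\eta+t^\alpha)\big).$$
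The tangential part $h$ may be as large as $t$. However, by Lemma 2.1 and (5),
$$\Pi_w\Phi''(w)[e,h]=\Pi_w\Phi''(w)[e-Q_we,h]=O(t\eta).$$
Hence (10) implies $g=O(t(\eta+t^\alpha))$.

Finally, $u+v=w+h+(\frac12d+g)$. By (6),
$$w^+=w+h+O(t^2),\qquad d^+=\tfrac12d+g+O(t^2).$$
This proves the first two estimates in (9). The third follows from (14) and $A_{w^+}-A_w=O(t)$. □

**Theorem 3.1** *Assume (A1) and (A2). For all $\Gamma,\hat\varepsilon,\hat\delta>0$ and $\alpha\in(0,1]$, there are $\varepsilon,\delta>0$ with the following property.*

*Let $\{u^k\}$ be a sequence with $u^0\in P\cap K_{\varepsilon,\delta}$. Suppose that, whenever $u^0,\dots,u^k\in P\cap K_{\hat\varepsilon,\hat\delta}$, the step $u^{k+1}-u^k$ satisfies (7) at $u^k$ and $u^{k+1}\in P$. If $\bar v\in\operatorname{int}R_P(\bar u)$, the last inclusion need not be assumed.*

*Then all iterates lie in $P\cap K_{\hat\varepsilon,\hat\delta}$ and converge to a critical solution $u^*\in\mathcal C$. The sequence $\{t_k\}$ is decreasing, and $\{2^kd^k\}$ converges to a nonzero element of $\ker\Phi'(u^*)$. Moreover,*
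$$\|u^k-u^*\|\asymp t_k\asymp2^{-k}t_0,\qquad \eta_{k+1}=O(t_k),\qquad \|\Phi(u^{k+1})\|\asymp t_{k+1}^2 \tag{15}$$
*for $k\ge0$, and*
$$\lim_{k\to\infty}\frac{\operatorname{dist}(u^{k+1},\mathcal C)}{\operatorname{dist}(u^k,\mathcal C)}=\frac12. \tag{16}$$

*Proof* Reducing $\hat\varepsilon$ and $\hat\delta$ only strengthens the assertion. We may thus assume that:

- Lemma 3.1 applies on $P\cap K_{2\hat\varepsilon,2\hat\delta}$;
- (9) gives $\|d^+-d/2\|\le t/4$ on $P\cap K_{\hat\varepsilon,\hat\delta}$;
- the set $\{w\in\mathcal C:\|w-\bar u\|\le\hat\varepsilon\}$ is compact;
- $K_{\hat\varepsilon,\hat\delta}\subset P$ if $\bar v\in\operatorname{int}R_P(\bar u)$.

Suppose that $u^0,\dots,u^k\in P\cap K_{\hat\varepsilon,\hat\delta}$, and put $\theta_j:=\eta_j+t_j^\alpha$. For $j\le k$, (9) gives
$$\tfrac14t_j\le t_{j+1}\le\tfrac34t_j,\qquad \eta_{j+1}=O(t_j),\qquad w^{j+1}-w^j=O(t_j),$$
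$$e^{j+1}-e^j=O(\theta_j),\qquad \ln(2t_{j+1}/t_j)=O(\theta_j).$$
It follows that $\sum_{j\le k}t_j\le4t_0$ and
$$\sum_{j\le k}\theta_j=O(\eta_0+t_0^\alpha)=O(\delta+\varepsilon^\alpha).$$
Hence $\|w^{k+1}-\bar u\|=O(\varepsilon)$ and $\|e^{k+1}-\bar v\|=O(\delta+\varepsilon^\alpha)$. The constants do not depend on $k$, $\varepsilon$, $\delta$ or the sequence. For small $\varepsilon\le\hat\varepsilon$ and $\delta\le\hat\delta$, we thus have $u^{k+1}\in P\cap K_{\hat\varepsilon,\hat\delta}$. By induction, this inclusion and the estimates above hold for all $k$.

By summability, $w^k\to u^*\in\mathcal C$ with $\|w^k-u^*\|=O(t_k)$, and $\{e^k\}$ converges. Likewise, $\ln(2^kt_k/t_0)$ converges and is uniformly bounded. Thus $2^kd^k\to d^*\in Z\setminus\{0\}$, and $A_{u^*}d^*=0$ because $\eta_k\to0$.

We have $\|u^k-u^*\|\le t_k+\|w^k-u^*\|=O(t_k)$, and conversely $t_k=\|d(u^k)-d(u^*)\|=O(\|u^k-u^*\|)$. With (8), this proves (15).

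Since $\mathcal C$ is a $C^2$-manifold, $\operatorname{dist}(u^k,\mathcal C)=\operatorname{dist}(d^k,T_{w^k})+O(t_k^2)$. Therefore
$$2^k\operatorname{dist}(u^k,\mathcal C)\to\operatorname{dist}(d^*,T_{u^*})>0,$$
which gives (16).

It remains to show that $u^*$ is critical. As $\pi$ and $d$ are Lipschitzian, there is $c'>0$ such that the ball of radius $c't_k$ about $u^k$ lies in $K_{2\hat\varepsilon,2\hat\delta}$ for all $k$. By (8), this wedge does not meet $\mathcal S$. Hence $\operatorname{dist}(u^k,\mathcal S)\ge c't_k$, while $\|\Phi(u^k)\|=O(t_k^2)$ for $k\ge1$. So (2) fails at $u^*$. □

**Remark 3.1** Theorem 3.1 of [1] is the case $m=p$, $\mathcal C=\{\bar u\}$, $\bar v\in\operatorname{int}R_P(\bar u)$. Its steps solve $\Phi(u)+(\Phi'(u)+\Omega)v=\tilde\omega$, where, in our notation,
$$\Omega=O(t),\qquad \tilde\omega=O(t^2),\qquad \Pi\Omega=O(t(\eta+t)),\qquad \Pi\tilde\omega=O(t^2(\eta+t)).$$
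Multiply this linear system by $I-\Pi+t^{-1}\Pi$. Its matrix becomes $A+\Pi\Phi''(\bar u)[e]+O(\eta+t)$, which is uniformly invertible on a small wedge, and its right-hand side is $O(t)$. So the step exists, is unique, and satisfies (7) with $\alpha=1$. The assertions of [1, Theorem 3.1] then follow from those above, with $d^k=u^k-\bar u$.

**Remark 3.2** Transversal 2-regularity is necessary for the assertion of Theorem 3.1, in the following sense. Assume (A1), let $\bar v\in(N\setminus T)\cap\operatorname{int}R_P(\bar u)$ be a unit vector, and suppose that $D(\bar v)\ne T$. By Lemma 2.1, there is a nonzero $g\in D(\bar v)\cap Z$. By (12), the step $v=t(g-\bar v/2)$ at $u=\bar u+t\bar v$ satisfies (7), with $\Gamma$ independent of the small parameter $t$.

If $g$ is parallel to $\bar v$, take $g=\bar v/2$; the sequence then never moves. Otherwise, take $g$ short enough that $\bar v/2+g\in R_P(\bar u)$. The next iterate $\bar u+t(\bar v/2+g)$ is feasible for small $t$, but lies outside $K_{\hat\varepsilon,\hat\delta}$ for small $\hat\delta$.

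We now show that the stabilized methods satisfy (7).

**Theorem 3.2** *Assume (A1)–(A3), and let $\hat\varepsilon,\hat\delta>0$. For each of the following methods, constrained or projected, there are $\varepsilon,\delta>0$ such that every sequence generated from the indicated starting points satisfies all conclusions of Theorem 3.1:*

*(a) the LP-Newton method, and the Levenberg–Marquardt method with $\tau=2$, from any $u^0\in P\cap K_{\varepsilon,\delta}$;*

*(b) the Levenberg–Marquardt method with $\tau\in(1,2)$, from any $u^0\in P\cap K_{\varepsilon,\delta}$ with $\|\Phi(u^0)\|\le t_0^\beta$, where $\beta\in(2/\tau,2)$ is fixed in advance.*

*Proof* We may take $\hat\varepsilon$ and $\hat\delta$ as small as needed. For $u\in P\cap K_{\hat\varepsilon,\hat\delta}$, consider the comparison step
$$\hat v:=\tfrac12Q_wd-d.$$
Then $\|\hat v\|\le t$, and $u+\hat v=w+\frac t2Q_we\in P$ by (A3). By (12), (5) and (8),
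$$\Phi(u)+\Phi'(u)\hat v=\tfrac12\Phi''(w)[d,Q_wd-d]+O(t^3)=O\big(t^2(\eta+t)\big)=O\big(t\|\Phi(u)\|\big).$$
Since $\tau\le2$, the optimal value of (3) is therefore $O(t^2\|\Phi(u)\|^\tau)$. The optimal value of (4) is $O(t/\|\Phi(u)\|)$. Setting $\tau:=2$ for the LP-Newton method, we find that every solution of either subproblem satisfies
$$\|v\|=O(t),\qquad \|\omega\|=O\big(t\|\Phi(u)\|^{\tau/2}\big). \tag{17}$$
The same holds if the constraint $u+v\in P$ is omitted.

If $\tau=2$, then (17) and (8) give (7) with $\alpha=1$. If $\tau<2$ and $\|\Phi(u)\|\le t^\beta$, then (17) gives (7) with $\alpha=\beta\tau/2-1\in(0,1)$.

For a projected method, apply Lemma 3.1 to the step before projection; that lemma does not require $u+v\in P$. By (9) and (A3), $w^++Q_{w^+}d^+\in P$. By (5) and (9), this point is within $O(t^2)$ of $u+v$. The projection thus changes $v$ and $\omega$ by $O(t^2)$. It changes $\Pi_w\omega$ by $O(t^3)$, because $\Pi_w\Phi'(u)=O(t)$. So the actual step also satisfies (7), with a larger $\Gamma$.

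In case (b), let $u^+\in P$ be the next iterate. By (9) and (11),
$$\|\Phi(u^+)\|=O(\|d(u^+)\|^2)\le\|d(u^+)\|^\beta$$
for small $\hat\varepsilon$. The extra inequality is therefore inherited at each step. In both cases Theorem 3.1 applies. □

When the constraints are inactive at $\bar u$, a single direction satisfying (A2) yields attraction from almost all directions. As in Griewank's construction of starlike domains [8], we follow one step and then use the local result.

**Theorem 3.3** *Assume (A1), let (A2) hold for some $\bar v$, and let $\bar u\in\operatorname{int}P$ and $\tau\in(1,2]$. There is an open set of Lebesgue density one at $\bar u$ from which the Levenberg–Marquardt method converges to critical solutions in $\mathcal C$ and satisfies (16).*

*Proof* Put $B_y:=\Pi\Phi''(\bar u)[y]$ and $\mathcal G:=\{a\in N: D(a)=T\}$. By Lemma 2.1, a vector $a\in N$ lies in $\mathcal G$ exactly when $B_a$ is injective on $N\cap T^\perp$. Thus $\mathcal G=\{a\in N:\varphi(a)\ne0\}$, where the polynomial $\varphi$ is the corresponding Gram determinant. The same lemma gives $\mathcal G+T=\mathcal G$ and, since $N\ne T$, also $\mathcal G\cap T=\emptyset$. So every $a\in\mathcal G$, once normalized, satisfies (A2) and (A3).

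By Theorem 3.2, applied with the direction $a/\|a\|$, the desired behavior follows once an iterate has the form
$$u'=\bar u+r(a+o(1)),\qquad a\in\mathcal G,\qquad \Phi(u')=O(r^2), \tag{18}$$
with $r>0$ small. Indeed, such a point lies in the wedge associated with $a$, and $\|d(u')\|\asymp r$.

Consider starting points $u=\bar u+ry$ with $r\downarrow0$ and $y\to\bar y$. If $A=0$, then $u$ itself satisfies (18) for every $\bar y\in\mathcal G$, and $\mathcal G$ is an open cone of full measure.

Now let $A\ne0$. For $Ay\ne0$, put $\kappa(y):=\|Ay\|^{-2}$ if $\tau=2$, and $\kappa(y):=0$ otherwise. Let $G(y)$ be the unique solution of
$$\min_{a\in N}\ \kappa(y)\|B_y(a-\tfrac12y)\|^2+\|a-y\|^2. \tag{19}$$
The mapping $G$ is rational and positively homogeneous.

We claim that $G$ describes the first step. Let $A\bar y\ne0$ and $\sigma:=\|\Phi(u)\|^\tau$. Then $\sigma\asymp r^\tau$ and $r^2/\sigma\to\kappa(\bar y)$. The step $-ry$ has residual $O(r^2)$, so comparison in (3) gives $v=O(r)$. The constraint is thus inactive, and
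$$\Phi'(u)^\top\omega+\sigma v=0. \tag{20}$$
Write $u+v=\bar u+ra$, where $a$ is bounded. Expanding at $\bar u$ gives
$$\omega=rAa+r^2\Phi''(\bar u)[y,a-\tfrac12y]+O(r^3).$$
In particular, $\Pi\omega=O(r^2)$. From (20),
$$\|(I-\Pi)\omega\|=O(\|A^\top\omega\|)=O(r\|\omega\|+r^{1+\tau}).$$
Hence $\omega=O(r^2)$, and then $(I-\Pi)\omega=o(r^2)$ because $\tau>1$. It follows that
$$Aa=O(r),\qquad \Phi(u+v)=O(r^2),\qquad \omega=r^2B_y(a-\tfrac12y)+o(r^2).$$
Apply $Q$ to (20) and divide by $\sigma r$. Since $QA^\top=0$, we obtain
$$\frac{r^2}{\sigma}\,QB_y^\top B_y(a-\tfrac12y)+Q(a-y)=o(1).$$
Every accumulation point of $a$ therefore lies in $N$ and satisfies the optimality condition of (19) for $\bar y$. So $a\to G(\bar y)$, and $u+v$ satisfies (18) whenever $\varphi(G(\bar y))\ne0$.

We next check that the rational function $\varphi\circ G$ is not identically zero. Take $y=\bar v+sb$ with $Ab\ne0$ and $s\downarrow0$. If $\tau<2$, then $G(y)=Qy\to\bar v\in\mathcal G$. If $\tau=2$, the objective of (19) stays bounded at $a=\bar v/2$. Hence $G(y)$ is bounded and $B_y(G(y)-y/2)=O(s)$. By (A2), all accumulation points of $G(y)$ lie in $\bar v/2+T\subset\mathcal G$. Since $\mathcal G$ is open in $N$, in both cases $G(y)\in\mathcal G$ for small $s$.

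Thus there is an open cone of full measure, each of whose directions has an open truncated conic neighborhood of suitable starting points. A compact subset of its unit directions is covered by finitely many of these neighborhoods. Such subsets can have relative spherical measure arbitrarily close to one, so the union of the neighborhoods has density one at $\bar u$. □

The following example shows that the first inequality in (7) cannot be dropped.

**Example 3.1** Let $P=\mathbb R^3$, $\bar u=0$ and
$$\Phi(u)=\big(u_1^2,\ \ u_2+u_1u_3,\ \ u_1u_2+\tfrac34u_1^2u_3\big).$$
The solution set $\mathcal C$ is the $u_3$-axis, and $\Phi'$ has rank one on it. For $\bar v=(1,0,0)$ we have $N=\{h:h_2=0\}$ and $\Pi\Phi''(0)[\bar v,h]=(2h_1,0,h_2)$. So (A1)–(A3) hold, and Theorems 3.2 and 3.3 apply.

Since $\det\Phi'(u)=-u_1^3/2$, the Newton step is defined whenever $u_1\ne0$. It satisfies
$$u_1^+=\tfrac12u_1,\qquad u_2^++\tfrac12u_1u_3+u_1v_3=0,\qquad u_2^+-\tfrac12u_2+\tfrac34u_1v_3=0.$$
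With $\chi:=u_3+u_2/u_1$, these equations give $v_3=-2\chi$ and $\chi^+=2\chi$. Hence
$$u_3^k=u_3^0-2(2^k-1)\chi_0.$$
The Newton method has zero residuals, yet its iterates are unbounded from every starting point with $u_1^0\ne0$ and $\chi_0\ne0$.

## 4 Applications to Optimality Systems and Complementarity Problems

### 4.1 Critical Lagrange Multipliers

Consider minimizing $f(x)$ subject to $c(x)=0$, where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^l$ have locally Lipschitzian third derivatives. With $L(x,\lambda):=f(x)+\langle\lambda,c(x)\rangle$, the Lagrange system is (1) for $\Phi=\nabla L$ and $P=\mathbb R^{n+l}$.

Let $\bar x$ be a stationary point with multiplier set $\Lambda$, and put $J:=c'(\bar x)$. Let $H(\lambda)$ be the symmetric operator on $\ker J$ induced by $\nabla^2_{xx}L(\bar x,\lambda)$. A multiplier $\lambda\in\Lambda$ is called critical if $H(\lambda)$ is singular; see [2].

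**Proposition 4.1** *Let $\bar\lambda\in\Lambda$. Suppose that $\ker H(\bar\lambda)$ is spanned by a unit vector $\bar\xi$, and that $b:=c''(\bar x)[\bar\xi,\bar\xi]\notin\operatorname{im}J$. Let $\mathcal C$ consist of the pairs $(\bar x,\lambda)$ with $\lambda$ a critical multiplier near $\bar\lambda$.*

*Then $\mathcal C$ is a manifold of dimension $l-\operatorname{rank}J-1$, and (A1)–(A3) hold at $\bar u=(\bar x,\bar\lambda)$ for every unit vector $\bar v\in N$ with nonzero primal part. Such vectors exist, so Theorems 3.2 and 3.3 apply.*

*Proof* The operator $H$ is affine on $\Lambda=\bar\lambda+\ker J^\top$, and zero is a simple eigenvalue of $H(\bar\lambda)$. This eigenvalue depends analytically on $\lambda$. Its derivative at $\bar\lambda$ is the functional $\mu\mapsto\langle\mu,b\rangle$, which is nonzero on $\ker J^\top$. Hence $\mathcal C$ is an analytic manifold of the stated dimension, with
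$$T=\{(0,\mu):\ J^\top\mu=0,\ \langle\mu,b\rangle=0\}.$$
The projection of $\ker\Phi'(\bar x,\lambda)$ onto the primal space has range $\ker H(\lambda)$ and null space $\{0\}\times\ker J^\top$. So the rank of $\Phi'$ is constant on $\mathcal C$, vectors $\bar v$ as in the statement exist, and
$$N=\operatorname{span}\{\bar v\}\oplus(\{0\}\times\ker J^\top).$$
This gives (A1), and (A3) is trivial.

To check (A2), rescale $\bar v$ so that its primal part is $\bar\xi$. Let $h=s\bar v+(0,\mu)\in D(\bar v)$ with $\mu\in\ker J^\top$. Since $A$ is symmetric, $\Phi''(\bar u)[\bar v,h]$ is orthogonal to $N$. Testing it against $(0,\mu')$ gives $s\langle\mu',b\rangle=0$ for all $\mu'\in\ker J^\top$, so $s=0$. Testing it against $\bar v$ then gives $\langle\mu,b\rangle=0$. Thus $h\in T$. □

By Lemma 2.1, 2-regularity in a null direction is possible here only if $\operatorname{rank}J=l-1$. Proposition 4.1 allows any positive corank.

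**Example 4.1** Let $f(x)=x_2^2$ and $c(x)=(x_1^2,x_1x_2)$, each up to arbitrary smooth terms of order at least three, and let $\bar x=0$. Then $\Lambda=\mathbb R^2$, and the critical multipliers form the parabola $4\lambda_1=\lambda_2^2$. On it, $\bar\xi$ is parallel to $(2,-\lambda_2)$, so $b\ne0$.

At every point $(0,\lambda)$ with $\lambda$ on this parabola, 2-regularity fails in all null directions. Nevertheless, for $\tau\in(1,2]$, the Levenberg–Marquardt method converges to critical multipliers from a set of density one at that point.

### 4.2 Smooth Reformulation of Complementarity Problems

As in [1, Sect. 4.2], write the problem $z\ge0$, $F(z)\ge0$, $z^\top F(z)=0$ in the form (1), with
$$u=(z,x),\qquad \Phi(u)=(F(z)-x,\ z\circ x),\qquad P=\mathbb R^{n}_+\times\mathbb R^n_+,$$
where $\circ$ is the componentwise product. For a solution $\bar u=(\bar z,\bar x)$, put
$$I_1:=\{i:\bar z_i>0\},\qquad I_2:=\{i:\bar x_i>0\},\qquad I_0:=\{i:\bar z_i=\bar x_i=0\}.$$
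Let $\mathcal C$ consist of the solutions near $\bar u$ with the same three index sets. For $w=(z,x)\in\mathcal C$,
$$N_w=\{(\zeta,\xi):\ \xi=F'(z)\zeta,\ \zeta_{I_2}=0,\ \xi_{I_1}=0\}. \tag{21}$$
Consequently, (A3) holds for any unit vector $\bar v=(\bar\zeta,\bar\xi)\in N$ with
$$\bar\zeta_{I_0}>0,\qquad \bar\xi_{I_0}>0. \tag{22}$$
Such a direction is not interior feasible unless $I_1=I_2=\emptyset$. The further sign conditions $\bar\zeta_{I_1}>0$ and $\bar\xi_{I_2}>0$ in [1, Propositions 4.5 and 4.6] are not needed for Theorem 3.2.

Recall that a matrix $M$ is *column sufficient* if $\zeta\circ M\zeta\le0$ implies $\zeta\circ M\zeta=0$ [16]. Positive semidefinite matrices, symmetric or not, have this property.

**Proposition 4.2** *Let $F(z)=Mz+q$ and $I_0\ne\emptyset$.*

*(a) If $M$ is column sufficient, then (A1)–(A3) hold for every unit vector $\bar v\in N$ satisfying (22).*

*(b) If $M$ is positive semidefinite and $\bar u$ is maximally complementary, that is, $|I_0|$ is minimal among all solutions, then such a vector exists.*

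*Proof* (a) By (21), $N_w=N$ on $\mathcal C$. Near $\bar u$, the set $\mathcal C$ coincides with $\bar u+T$, where
$$T=\{(\zeta,\xi)\in N:\ \zeta_{I_0}=\xi_{I_0}=0\}.$$
This gives (A1) and $\bar v\notin T$, and (A3) was noted above.

Let $(\zeta,\xi)\in D(\bar v)$. The rows of $A$ corresponding to the products $z_ix_i$ with $i\in I_0$ vanish. Hence
$$\bar\zeta_i\xi_i+\bar\xi_i\zeta_i=0\qquad\text{for } i\in I_0. \tag{23}$$
By (22), $\zeta_i\xi_i\le0$ for these indices, and by (21), $\zeta_i\xi_i=0$ for all others. Column sufficiency gives $\zeta\circ\xi=0$. With (22) and (23), this yields $\zeta_{I_0}=\xi_{I_0}=0$, which proves (A2).

(b) Suppose that no element of $N$ satisfies (22). By Gordan's theorem of the alternative, there is a nonzero $(a_{I_0},b_{I_0})\ge0$ such that $a_{I_0}^\top\zeta_{I_0}+b_{I_0}^\top\xi_{I_0}=0$ on $N$. By (21), these vectors extend to $a,b\in\mathbb R^n$ with
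$$a_{I_1}=0,\qquad b_{I_2}=0,\qquad a+M^\top b=0.$$
Then $0\le b^\top Mb=-a_{I_0}^\top b_{I_0}\le0$. Hence $a\circ b=0$ and $(M+M^\top)b=0$, so $Mb=a$. For small $s>0$, the point $(\bar z+sb,\bar x+sa)$ is therefore a solution with a smaller set $I_0$. This contradicts minimality. □

Theorem 3.2 thus applies to every solvable monotone linear complementarity problem without a strictly complementary solution, at each of its maximally complementary solutions. The solution set is convex [16], so it coincides with $\mathcal C$ near such a point. By Lemma 2.1, 2-regularity in a null direction can hold there only if the solution is unique. A related loss of superlinear convergence for interior-point methods on this class was found by Monteiro and Wright [17].

## 5 Conclusions

Attraction to critical solutions persists when 2-regularity holds only transversally to a constant-rank manifold of solutions. Under our assumptions it occurs for the LP-Newton method and for the Levenberg–Marquardt method with $\tau=2$, and from a smaller domain for $\tau\in(1,2)$. In contrast with the 2-regular case, it can fail for the pure Newton method.

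For manifolds of positive dimension, we have not treated the exponents $\tau=1$ and $\tau>2$. It also remains open what happens at singular points of the set of critical solutions, where the rank of the Jacobian changes, and whether the smoothness can be reduced as in [11, 12].
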